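\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\KK{\mathcal{K}}
\def\GG{\mathcal{G}}
\def\rmd{\mathrm{d}}
\def\eps{\varepsilon}

\title{Telling structural breaks from long memory\\ in the wavelet domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A series whose level shifts many times can have the same spectrum as a
long-range dependent process, and the two explanations are known to be easily
confused. We determine when this confusion is unavoidable.

The null hypothesis contains every Gaussian process with stationary $K$-th order
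difference, whatever its spectrum. The alternative is a Gaussian noise, with short or
long memory, plus shocks with Poisson arrival times, Gaussian sizes and random
durations. Let $\kappa_j$ be the excess kurtosis of its $n_j$ wavelet coefficients
at scale $j$; it measures the heterogeneity of their variance. Under a Lyapunov
condition on the individual shocks, the break process merges in total
variation with the Gaussian process of the same spectrum if and only if
$\sum_j n_j\kappa_j^2\to0$. It can be consistently separated from the whole null
class if and only if $\sum_j n_j\kappa_j^2\to\infty$.

Exact boundaries follow. For $m$ breaks of size $\delta$ in $n$ observations of a
short-memory noise, the boundary is $n\delta^2\asymp m^{1/3}$ for random permanent
shifts. The minimax boundary over deterministic configurations is
$n\delta^2\asymp m^{3/4}$. For the error duration model with memory parameter $d$,
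the boundary changes form at $d=1/4$.
\end{abstract}

\section{Introduction}

Slowly decaying sample autocorrelations admit two competing explanations:
long-range dependence, or a level that changes from time to time.
\citet{klemes} and \citet{boes} proposed shifting means as a cause of the Hurst
effect in hydrology. \citet{diebold} and \citet{granger} showed that occasional
breaks reproduce the second-order features of fractional integration.
\citet{parke} obtained the autocovariances of a fractional process exactly, by
superposing shocks of random duration.

Many tests have been designed to separate the two explanations. \citet{berkes}
tested weak dependence with a bounded number of changes in the mean against long
memory. \citet{perron} and \citet{qu} used the shape of the periodogram near the
origin. \citet{kmr}, whose paper is our starting point, tested whether a Gaussian
process has a stationary $K$-th order difference. They checked that the variance of its
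wavelet coefficients is homogeneous in time, and proved consistency against one
fixed change of spectrum. \citet{keshavarz} and \citet{enikeeva} obtained optimal
detection rates for a single change or bump in dependent Gaussian noise.

All these procedures restrict the dependence of the process. None of them says which
break processes cannot be told from a stationary one by any method. A spectrum cannot decide the
matter, since some Gaussian process has the same spectrum as the break process. We call that
process the \emph{Gaussian twin}.

In this paper the null hypothesis is the class of \emph{all} Gaussian processes
with stationary $K$-th order difference. (See \citet{potscher} for the difficulty
of controlling the level over classes of this size.) Given the dates of the breaks, a process
with Gaussian break sizes is Gaussian, but the variance of its wavelet
coefficients depends on their location. The squared coefficient of variation of
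this variance at scale $j$ is $\kappa_j/3$, where $\kappa_j$ is the excess
kurtosis. Our main result, Theorem~\ref{th:main}, states that when no shock
stands out individually, the single number
\[
\KK_n=\sum_j n_j\kappa_j^2
\]
settles the problem. If $\KK_n\to0$, no test can tell the break process from its
twin. If $\KK_n$ stays bounded, no test is consistent. If $\KK_n\to\infty$, the
break process is separated from all the null processes at once. Thus the
heterogeneity of the wavelet variance detects the breaks whenever any statistic
does.

Fourth cumulants are known to govern related problems with independent
coordinates. \citet{jin} studied the kurtosis of wavelet coefficients for
detecting a faint non-Gaussian component. \citet{cv} used fourth moments to test
sparsity when the variance is unknown. \citet{cdm} bounded the total variation
between the increments of a L\'evy process and Gaussian ones. Our statement has
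the form of the fourth moment theorem of \citet{np}, but it concerns the law of the
whole sample. For dependent shock models the closest result we know is the
functional limit theorem of \citet{mrrs}. We show that its growth condition gives
the threshold for statistical indistinguishability when $d<1/4$, and not otherwise.
Our single-scale statistic is the kurtosis statistic of \citet{lv}, applied to
wavelet coefficients; we prove that its level is controlled under arbitrary
dependence. The lower bound uses the truncated second moment method
\citep{ingster}.

Section~\ref{sec:setting} describes the model and states the main theorem.
Section~\ref{sec:lower} proves the impossibility results.
Section~\ref{sec:tests} defines the test statistics and bounds their level, and
Section~\ref{sec:power} studies their power. In Section~\ref{sec:examples} we
compute the boundary for three classical models and for deterministic breaks.

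\section{The wavelet transform of a process with breaks}
\label{sec:setting}

\noindent\textbf{The null hypothesis.}
Fix an integer $K\ge1$. Let $\GG$ be the set of laws of Gaussian processes whose
$K$-th order difference is centered and stationary. It contains all stationary
Gaussian processes, with any mean and any spectral measure. The overall level of
the series is a nuisance parameter. All laws and tests below therefore refer to
the increments $(X_t-X_{t-1})_{2\le t\le n}$. A sequence of tests is
\emph{consistent} if its rejection probability tends to $0$ uniformly on $\GG$, and
to $1$ uniformly on the alternative.

\medskip\noindent\textbf{The break process.}
Let $X=\mu+Z$ with $\mu$ and $Z$ independent. The noise $Z$ is centered, stationary
and Gaussian, with spectral density
\begin{equation}\label{eq:noise}
f_Z(\omega)\asymp|\omega|^{-2d_0},\qquad |\omega|\le\pi,\qquad 0\le d_0<1/2 .
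\end{equation}
Let $\Lambda$ be a finite measure on $\{1,2,\dots\}\cup\{\infty\}$ such that
$\Lambda\{D\}$ is non-increasing over finite $D$. Independently for each date
$t\in\mathbb Z$ and duration $D$, a Poisson number of shocks occurs, with mean
$\Lambda\{D\}$. Each shock adds one independent $N(0,\delta^2)$ variable to all of
$\mu_t,\dots,\mu_{t+D-1}$. An increment of $\mu$ involves finitely many shocks, so
the increments are well defined and stationary. Both $\delta$ and $\Lambda$ may
depend on $n$.

We write $Q_n$ for the law of the observed increments, and $P_n$ for the centered
Gaussian law with the same covariance. The twin $P_n$ belongs to the null
hypothesis. The constants in $C$, $\lesssim$ and $\asymp$ may depend on $K$, on
\eqref{eq:noise} and on fixed exponents, but not on $n$, $\delta$ or $\Lambda$.

\medskip\noindent\textbf{The wavelet coefficients.}
Let $J$ be the largest integer such that $(K+1)2^J\le n$. For $1\le j\le J$ and
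$h=2^j$, put
\[
W_{j,k}=h^{-1/2}\sum_{i=0}^K(-1)^i\binom Ki\sum_{t=1}^{h}X_{kh/2+ih+t},
\qquad 0\le k<n_j ,
\]
where $n_j\asymp n/h$ is the number of coefficients that fit in the sample. For
$K=1$ these are Haar coefficients. The filter annihilates polynomials of degree
less than $K$, so it factors through the $K$-th order difference. Under any law in
$\GG$, the sequence $(W_{j,k})_k$ is therefore centered, stationary and Gaussian.
In what follows, sums over $g$ or $h$ run over $\{2,4,\dots,2^J\}$.

\medskip\noindent\textbf{The wavelet kurtosis.}
Under $Q_n$, let $\sigma_j^2=\Var(W_{j,k})$, $Y_{j,k}=W_{j,k}/\sigma_j$ and
\[
\kappa_j=\E Y_{j,k}^4-3,\qquad \KK_n=\sum_{j=1}^J n_j\kappa_j^2 .
\]
If $\sigma_{j,k}^2$ is the variance of $W_{j,k}$ given the dates and durations of
the shocks, then $\kappa_j=3\Var(\sigma_{j,k}^2)/\sigma_j^4$. Define also
\[
v(h)=h^{2d_0}+\delta^2\!\int(D\wedge h)^2\,\Lambda(\rmd D),\qquad
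e_h(D)=\frac{\delta^2(D\wedge h)^2}{h\,v(h)},\qquad q(D)=\sum_h e_h(D).
\]
The number $e_h(D)$ is the order of the signal-to-noise ratio of one shock at scale
$h$, the other shocks being counted as noise. Note that
\begin{equation}\label{eq:one}
h\int e_h\,\rmd\Lambda\le1 .
\end{equation}
For a fixed integer $p\ge3$, set $\Omega_n=n\int q^{2p}\,\rmd\Lambda$.

\begin{theorem}\label{th:main}
Assume that $\Omega_n\to0$ for some integer $p\ge3$.
\begin{enumerate}
\item[(i)] The total variation distance between $Q_n$ and $P_n$ tends to $0$ if and
only if $\KK_n\to0$.
\item[(ii)] If $\KK_n$ is bounded, then $Q_n$ is contiguous to $P_n$. That is, tests
whose level under $P_n$ tends to $0$ have power tending to $0$.
\item[(iii)] Consistent tests of $\GG$ against $Q_n$ exist if and only if
$\KK_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $\Omega_n\to0$ is a Lyapunov condition of arbitrary order. It implies
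that the largest value of $q(D)$, among the shocks which start or end in the sample,
tends to $0$ in probability. It thus describes the situation where the breaks
cannot be found one by one. We do not treat the boundary for rare and individually
large shocks. The Gaussian law of the sizes is used in an essential way in
Section~\ref{sec:lower}.
\end{remark}

The proof of Theorem~\ref{th:main} is completed in Section~\ref{sec:multi}. We
first record three lemmas. Let $F_D(\omega)=\sin^2(D\omega/2)/\sin^2(\omega/2)$, so that
$F_D(\omega)\le\pi^2(D\wedge|\omega|^{-1})^2$ for $|\omega|\le\pi$.

\begin{lemma}\label{lem:spec}
Let $\Lambda'$ be a finite measure on $\{1,2,\dots\}$ which is non-increasing, or
uniform on some set $\{k,\dots,2k-1\}$. Then
$\int F_D(\omega)\,\Lambda'(\rmd D)\asymp\int(D\wedge|\omega|^{-1})^2\,\Lambda'(\rmd D)$
for $|\omega|\le\pi$.
\end{lemma}

\begin{proof}
Only the lower bound needs a proof. A non-increasing measure is a mixture of uniform laws on
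sets $\{1,\dots,k\}$. We may thus take $D$ uniform on $\{1,\dots,k\}$ or on
$\{k,\dots,2k-1\}$. If $k|\omega|\le\pi$, at least half of the values of $D$ lie in
$[k/2,3k/2]$, and for these $F_D(\omega)\gtrsim k^2$. If $k|\omega|>\pi$, then
$k\ge2$ and the mean of $\cos(D\omega)$ is at most
$1/(k\sin(\pi/2k))\le2^{-1/2}$. The mean of $F_D(\omega)$ is then
$\gtrsim\omega^{-2}$.
\end{proof}

Let $\Lambda_0$ be the unit mass at $1$ if $d_0=0$, and $\Lambda_0\{D\}=D^{2d_0-3}$
otherwise. By Lemma~\ref{lem:spec},
\begin{equation}\label{eq:noisepulse}
f_Z(\omega)\asymp\int F_D(\omega)\,\Lambda_0(\rmd D).
\end{equation}
So the covariance of $Z$ is comparable, as a quadratic form, with that of the shock
process with measure $\Lambda_0$ and $\delta=1$. Let $G_{j,k}$ denote the wavelet
coefficients of $Z$.

\begin{lemma}\label{lem:cum}
Let $h=2^j$. A shock contributes to at most $4(K+1)$ coefficients at scale $j$. The
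correlation matrix of $(G_{j,k})_k$ has norm at most $C$. Moreover
$\sigma_j^2\asymp v(h)$, the odd cumulants of $Y_{j,k}$ vanish, and its cumulant of
order $2r\ge4$ satisfies
\[
c_{2r,j}\asymp h\int e_h^r\,\rmd\Lambda .
\]
In particular $\kappa_j\asymp k(h):=h\int e_h^2\,\rmd\Lambda$.
\end{lemma}

\begin{proof}
Let $w(t,D)$ be the coefficient $(j,k)$ of the indicator of $\{t,\dots,t+D-1\}$. It
vanishes unless the shock starts or ends strictly inside the support of the filter.
This gives the first claim, and leaves at most $2(K+1)h$ values of $t$. We always
have $|w|\lesssim(D\wedge h)h^{-1/2}$. If the shock starts in the first half of the
last block of the support, then $|w|\ge(D\wedge h)h^{-1/2}/2$. Hence
\[
\sum_t w(t,D)^{2r}\asymp h\,\big((D\wedge h)^2/h\big)^r,\qquad r\ge1 .
\]
The cumulant of order $2r$ of the coefficient of $\mu$ equals
$(2r-1)!!\,\delta^{2r}\int\sum_tw^{2r}\,\rmd\Lambda$.

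By the first claim and the Cauchy--Schwarz inequality, the covariance matrix of the
coefficients of a shock process has norm at most $4(K+1)$ times their variance.
Apply this to $\Lambda_0$ and use \eqref{eq:noisepulse}. We get
$\Var(G_{j,k})\asymp h^{2d_0}$ and the bound on the correlation matrix. The other
statements follow.
\end{proof}

\begin{lemma}\label{lem:var}
Fix $j$. For each $k$, let $\Phi_k$ be a square integrable function of $G_{j,k}$ and
of the shocks which contribute to $W_{j,k}$. Then
$\Var(\sum_k\Phi_k)\le C\sum_k\Var(\Phi_k)$.
\end{lemma}

\begin{proof}
Condition on the shocks and expand $\Phi_k$ in Hermite polynomials of $G_{j,k}$. By
Schur's theorem, the entrywise powers of a correlation matrix have no larger norm
than the matrix itself. So the inequality holds for the conditional variances.

The conditional means are functions of independent inputs indexed by $(t,D)$. In
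their Hoeffding decompositions, a given non-empty set of inputs occurs for at most
$4(K+1)$ values of $k$. Components attached to different sets are orthogonal. The
inequality thus holds for the conditional means too, and we add the two bounds.
\end{proof}

Taking $\Phi_k$ linear shows that the correlation matrix of $(Y_{j,k})_k$ has norm
at most $C$. Consequently, for any variable $Y'$ of unit variance,
\begin{equation}\label{eq:bessel}
\sum_k\mathrm{Cov}(Y',Y_{j,k})^2\le C .
\end{equation}

\section{Asymptotic equivalence with the Gaussian twin}
\label{sec:lower}

\subsection{The case of a general Poisson mixture}

For each $n$, let $\nu$ be a finite measure with finite support in a Euclidean
space, whose dimension may depend on $n$. Put
\[
\Gamma=\int ff^T\,\nu(\rmd f),\qquad B=\int|f|^2ff^T\,\nu(\rmd f),
\]
and assume that $I-\Gamma$ is positive definite. Let $Q$ be the law of
$\xi+\sum_{f\in\Pi}\eta_ff$. Here $\xi\sim N(0,I-\Gamma)$, $\Pi$ is a Poisson process
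of intensity $\nu$, the $\eta_f$ are standard normal, and all are independent. Let
$P=N(0,I)$.

\begin{proposition}\label{prop:mix}
Suppose that $\int|f|^{4p}\,\rmd\nu\to0$ for some integer $p\ge3$. If $\tr B^2$ is
bounded, then $Q$ is contiguous to $P$. If $\tr B^2\to0$, their total variation
distance tends to $0$.
\end{proposition}

\begin{proof}
Give each point of $\Pi$ an independent uniform label in $[0,1]$. Let $A_s$ be the
sum of $ff^T$ over the points with label at most $s$, minus $s\Gamma$. This is a
matrix martingale with $\E A_1^2=B$, and $Q$ is the mixture of the laws
$N(0,I+A_1)$. We first show that $A_s$ stays small in operator norm. We then bound
a truncated second moment of the likelihood ratio, and conclude.

\smallskip\noindent\textbf{Step 1}.
Let $m(s)=\E\,\tr A_s^{2p}$. Then
\[
m'(s)=\E\int\Big[\tr(A_s+ff^T)^{2p}-\tr A_s^{2p}-2p\,f^TA_s^{2p-1}f\Big]\nu(\rmd f).
\]
The bracket is a sum of fewer than $4^p$ terms $\prod_{i=1}^rf^TA_s^{k_i}f$, with
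$r\ge2$ and $\sum k_i=2p-r$. Define $\varrho\ge0$ by
$|f|^2\varrho^{2p-2}=f^TA_s^{2p-2}f$. Jensen's inequality gives
$|f^TA_s^kf|\le|f|^2\varrho^k$ for $k\le2p-2$. Each term is therefore at most
\[
|f|^{2r}\varrho^{2p-r}\le|f|^4\varrho^{2p-2}+|f|^{4p}.
\]
By the H\"older and Young inequalities,
$\int|f|^4\varrho^{2p-2}\rmd\nu=\tr(BA_s^{2p-2})\le\tr B^p+\tr A_s^{2p}$. Gronwall's
lemma now yields
\[
m(1)\lesssim\tr B^p+\int|f|^{4p}\,\rmd\nu ,
\]
which is a Poisson form of the noncommutative Rosenthal inequality \citep{junge}.

For every $u>0$, splitting the integral at $|f|^2=u$ gives
$\|B\|\le u+u^{2-2p}\int|f|^{4p}\rmd\nu$. Hence $\|B\|\to0$, and
$\tr B^p\le\|B\|^{p-2}\tr B^2\to0$. Since $\tr A_s^{2p}$ is a submartingale, Doob's
inequality shows that
\begin{equation}\label{eq:norm}
\prob\Big(\sup_{s\le1}\|A_s\|>1/4\Big)\to0 .
\end{equation}

\smallskip\noindent\textbf{Step 2}.
Fix $\eta>0$ and consider the event
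\[
S=\Big\{\sup_s\|A_s\|\le1/4,\quad \tr(BA_1^2)\le\eta\Big\}.
\]
Let $L_A$ be the density of $N(0,I+A)$ with respect to $P$, and put
$\widetilde L=\E[\mathbf 1_SL_{A_1}]$. A Gaussian integral gives
$\int L_AL_{A'}\,\rmd P=\det(I-AA')^{-1/2}$ when $\|A\|,\|A'\|<1$. With primes
denoting an independent copy,
\[
\int\widetilde L^2\,\rmd P=\E\big[\mathbf 1_S\mathbf 1_{S'}\det(I-A_1A_1')^{-1/2}\big].
\]
Fix a value $A$ of $A_1$ on $S$, and define the bounded process
\[
V_s=\det(I-AA_s')^{-1/2}\,\mathbf 1\Big\{\sup_{u\le s}\|A'_u\|\le1/4\Big\}.
\]
While $V_{s-}>0$, put $x_f=f^T(I-AA'_{s-})^{-1}Af$, so that
$|x_f|\le\frac{16}{15}|f|\,|Af|$. Between jumps, $\log V_s$ has derivative
$-\frac12\int x_f\,\rmd\nu$, until $V$ is possibly set to zero.

Consider a jump of $A'$ by $ff^T$. Either it sets $V$ to zero, or it multiplies $V$ by
$(1-x_f)^{-1/2}$, by the matrix determinant lemma. In the first case we use
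$-1-x_f/2\le x_f^2$. In the second case $|f|^2\le1/2$, so $|x_f|\le2/15$ and
$(1-x_f)^{-1/2}-1-x_f/2\le x_f^2$. The drift of $V_s$ is therefore at most
\[
V_s\int x_f^2\,\rmd\nu\le2\,\tr(BA^2)\,V_s\le2\eta V_s .
\]
As $V_0=1$, Gronwall's lemma gives $\E V_1\le e^{2\eta}$. Hence
$\int\widetilde L^2\,\rmd P\le e^{2\eta}$.

\smallskip\noindent\textbf{Step 3}.
We have $\E\,\tr(BA_1^2)=\tr B^2$. By \eqref{eq:norm},
$\pi_n:=\prob(S^c)\le\tr B^2/\eta+o(1)$. Every event $E$ satisfies
$Q(E)\le\pi_n+e^{\eta}P(E)^{1/2}$. Taking $\eta$ large proves contiguity. Finally,
$\int(\widetilde L-1)^2\rmd P\le e^{2\eta}-1+2\pi_n$. The total variation distance is
thus at most $\pi_n+(e^{2\eta}-1+2\pi_n)^{1/2}$. If $\tr B^2\to0$, we let $n\to\infty$
and then $\eta\to0$.
\end{proof}

\subsection{The case of the break process}

\begin{theorem}\label{th:lower}
Assume that $\Omega_n\to0$. If $\KK_n$ is bounded, then $Q_n$ is contiguous to $P_n$.
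If $\KK_n\to0$, their total variation distance tends to $0$.
\end{theorem}

\begin{proof}
We move the model to a circle, where the matrix $B$ can be diagonalized. We then
show that $\tr B^2\lesssim\KK_n$.

\smallskip\noindent\textbf{Step 1}.
A shock with $D\ge n$ affects at most one observed increment, to which it adds a
$N(0,\delta^2)$ variable. This happens at rate
$\Lambda[n,\infty]+\Lambda[n,\infty)$ per date. Replace the part of $\Lambda$ on
$[n,\infty]$ by the uniform measure on $\{n,\dots,2n-1\}$ whose mass is half of this
rate. The resulting measure $\Lambda'$ defines the same law $Q_n$. The integral of a
non-negative function of $D\wedge n$ changes by a factor of at most $2$.

By \eqref{eq:noisepulse} we may write $Z=Z^0+Z^1$ with independent stationary
Gaussian terms. Here $Z^0$ has the covariance of a shock process whose measure is
$\Lambda_0$ restricted to $D\le n$, and whose size is a small constant.

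Now build $\mu+Z^0$ on the circle $\mathbb Z/3n\mathbb Z$, with arcs in place of
intervals. All durations are less than $2n$, so the restriction to $\{1,\dots,n\}$
has the same law as on the line. Restricting, adding $Z^1$ and differencing is a
Markov kernel. It sends the circular process to $Q_n$ and its Gaussian twin to
$P_n$. It is therefore enough to treat the circular process.

\smallskip\noindent\textbf{Step 2}.
Its covariance $\Sigma$ is circulant. Attach to each Fourier frequency $\omega$ a
scale $h\asymp n\wedge|\omega|^{-1}$, so that each scale receives at most $Cn/h$
frequencies. By Lemma~\ref{lem:spec}, the eigenvalue $\Sigma(\omega)$ is of order
$v(h)$. Also $F_D(\omega)\lesssim(D\wedge h)^2$ for $D<2n$.

Multiplying the data by $\Sigma^{-1/2}$ puts us in the setting of
Proposition~\ref{prop:mix}. The vectors $f$ are the images of the indicators of the arcs
under $\delta\Sigma^{-1/2}$. For an arc of length $D$,
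\[
|f|^2=\frac1{3n}\sum_\omega\frac{\delta^2F_D(\omega)}{\Sigma(\omega)}\lesssim q(D).
\]
Thus $\int|f|^{4p}\rmd\nu\lesssim\Omega_n$. The matrix $B$ is circulant, with
eigenvalues $\int|f|^2\delta^2F_D(\omega)\,\Lambda'(\rmd D)/\Sigma(\omega)$. Hence
\begin{equation}\label{eq:trB}
\tr B^2\lesssim\sum_h\frac nh\,\beta(h)^2,\qquad
\beta(h)=h\int e_h\,q\,\rmd\Lambda=\sum_g h\int e_he_g\,\rmd\Lambda .
\end{equation}

\smallskip\noindent\textbf{Step 3}.
We bound these between-scale terms by the within-scale terms $k(g)$. For $g>h$,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coarse}
h\int e_he_g\,\rmd\Lambda\le\big((h/g)\,k(h)\,k(g)\big)^{1/2}.
\end{equation}
For the scales $g\le h$, put $a(g)=\delta^2g/v(g)$ and
$\theta=2^{1-2d_0}\in(1,2]$. We have
\[
v(2g)\le2^{2d_0}v(g)+3\delta^2g^2\Lambda(D>g),\qquad k(g)\ge g\,a(g)^2\Lambda(D>g).
\]
It follows that
\[
a(2g)\ge\frac{\theta\,a(g)}{1+3g\,a(g)\Lambda(D>g)}\ge\theta\,a(g)-6k(g).
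\]
Summing over the scales $g$ below a scale $b$, we obtain
\begin{equation}\label{eq:rec}
(\theta-1)\sum_{g<b}a(g)\le a(b)+6\sum_{g<b}k(g).
\end{equation}

Let $b=b(D)$ be the smallest scale which is at least $D\wedge h$. Then $b\le h$ and
$D\wedge h=D\wedge b\ge b/2$, so that $a(b)\le4e_b(D)$. For $g<b$ we have
$e_g(D)\le a(g)$. For $b\le g\le h$ we have $g\,e_g(D)\le b\,e_b(D)$, because $v$ is
non-decreasing. With \eqref{eq:rec}, this gives
\[
\sum_{g\le h}e_g(D)\lesssim e_{b(D)}(D)+\sum_{g\le h}k(g).
\]
Multiply by $h\,e_h(D)$ and integrate. For the first term use
$h\,e_h\le b\,e_b$, and for the second use \eqref{eq:one}. We get
\begin{equation}\label{eq:fine}
\sum_{g\le h}h\int e_he_g\,\rmd\Lambda\lesssim\sum_{g\le h}k(g).
\end{equation}
Write $z(h)=(n/h)^{1/2}k(h)$. Then \eqref{eq:coarse} and \eqref{eq:fine} read
\[
(n/h)^{1/2}\beta(h)\lesssim\sum_{g\le h}(g/h)^{1/2}z(g)
+\sum_{g>h}(h/g)^{1/4}\big(z(g)+z(h)\big).
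\]
The weights decay geometrically. By Young's convolution inequality and
\eqref{eq:trB}, $\tr B^2\lesssim\sum_hz(h)^2\asymp\KK_n$.
Proposition~\ref{prop:mix} concludes the proof.
\end{proof}

\section{Test statistics}
\label{sec:tests}

Let $\widehat\gamma_j(l)=n_j^{-1}\sum_kW_{j,k}W_{j,k+|l|}$, the sum running over the
available coefficients. The empirical fourth cumulant and its studentized version
are
\[
\widehat C_j=\frac1{n_j}\sum_kW_{j,k}^4-3\,\widehat\gamma_j(0)^2,\qquad
R_j=\frac{n_j^{1/2}\,\widehat C_j}{\big(\sum_{|l|<n_j}\widehat\gamma_j(l)^4\big)^{1/2}},
\]
with $0/0=0$. Let $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$. For any $\sigma>0$, if
$\overline H_r$ is the average over $k$ of $H_r(W_{j,k}/\sigma)$, then
\begin{equation}\label{eq:herm}
\widehat C_j/\sigma^4=\overline H_4-3\,\overline H_2^{\,2}.
\end{equation}
The last term has a constant sign. This is what makes a one-sided test valid under
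arbitrary dependence.

\begin{theorem}\label{th:level}
The following bounds hold for every $n$ and every law in $\GG$.
\begin{enumerate}
\item[(i)] For all $j$ and $x>0$, $\prob(R_j>x)\le8x^{-2/9}$.
\item[(ii)] Let $T=\sum_jw_j\widehat C_j$ with deterministic $w_j\ge0$. For all
$\tau,u>0$, $\prob(|T-\tau|\le u\tau)\le Cu^{1/4}$, where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

\begin{remark}
These bounds suffice to locate the detection boundary. As critical values they are
very conservative, and we have not tried to improve them.
\end{remark}

\begin{proof}
(i) Write $N=n_j$. We may assume that the autocovariance $\gamma$ of $(W_{j,k})_k$
satisfies $\gamma(0)=1$. Let $b(l)=(1-|l|/N)_+$ and $V_r=\sum_lb(l)^r\gamma(l)^4$. The
variable $N^{1/2}\overline H_4$ is centered with variance $24V_1$. By \eqref{eq:herm},
\begin{equation}\label{eq:num}
\prob\big(N^{1/2}\widehat C_j>y(24V_1)^{1/2}\big)\le y^{-2}.
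\end{equation}

We next show that $V_1\le4V_2$. The sequence $\gamma^4$ is non-negative and positive
definite. So $NV_1$ is the variance of the sum of $N$ consecutive terms of a
stationary sequence with non-negative correlations. Splitting this sum in two gives
\[
NV_1\le4\sum_l\big(\lceil N/2\rceil-|l|\big)_+\gamma(l)^4\le4NV_2 .
\]

Now let $U=\sum_lb(l)\gamma(l)^3\,\widehat\gamma_j(l)$. Since $b\gamma^3$ is positive
definite, $U$ is a non-negative quadratic form in a centered Gaussian vector, and
$\E U=V_2$. Hence $\E e^{-sU}\le(1+2sV_2)^{-1/2}$. The choice $s=1/(2uV_2)$ gives
$\prob(U\le uV_2)\le(eu)^{1/2}$. By H\"older's inequality,
$U\le V_1^{3/4}(\sum\widehat\gamma_j^4)^{1/4}$. Outside an event of probability
$(eu)^{1/2}$ we thus have $(\sum\widehat\gamma_j^4)^{1/2}\ge u^2V_1^{1/2}/16$.

Take $u=y^{-4}$ and combine with \eqref{eq:num}. We find
$\prob(R_j>79y^9)\le(1+\sqrt e)\,y^{-2}$, which implies (i).

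(ii) The inequality of \citet[Theorem~8]{cw} states that a non-zero polynomial $\Psi$ of degree
at most $4$ in a Gaussian vector satisfies $\prob(|\Psi|\le u\,\E|\Psi|)\le Cu^{1/4}$.
By \eqref{eq:herm}, $\E T\le0$. Hence $\E|T-\tau|\ge\tau$, and we take $\Psi=T-\tau$.
\end{proof}

\section{Power of the kurtosis statistics}
\label{sec:power}

In this section all probabilities refer to $Q_n$, and \eqref{eq:herm} is used with
$\sigma=\sigma_j$. We have $x^2\le x+x^{2p}$ and $x^3,x^4\le x^2+x^{2p}$ for $x\ge0$.
By Lemma~\ref{lem:cum} and \eqref{eq:one},
\begin{equation}\label{eq:high}
\kappa_j\lesssim1+\Omega_n,\qquad c_{6,j}+c_{8,j}\lesssim\kappa_j+\Omega_n/n_j .
\end{equation}
So $\E Y_{j,k}^8$ is bounded if $\Omega_n$ is bounded. It is also bounded if
$\sup_De_h(D)$ is bounded at the scale $h=2^j$.

\subsection{Power of the test in the single-scale case}

\begin{theorem}\label{th:single}
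Let $j=j(n)$ be such that $\E Y_{j,k}^8$ is bounded and $n_j\kappa_j^2\to\infty$. Let
$x_n\to\infty$ with $x_n=o(n_j^{1/2}\kappa_j)$. Then the test which rejects when
$R_j>x_n$ is consistent.
\end{theorem}

\begin{remark}
Consider the test which rejects when $\max_jR_j>(\log n)^5$. It uses no knowledge of
$\delta$, $\Lambda$ or $f_Z$. By Theorems~\ref{th:level} and~\ref{th:single}, it is
consistent as soon as $\Omega_n$ is bounded and $\KK_n/(\log n)^{11}\to\infty$.
\end{remark}

\begin{proof}
The level tends to $0$ by Theorem~\ref{th:level}. Write $N=n_j$ and rescale so that
$\sigma_j=1$. Lemma~\ref{lem:var} gives $\overline H_4=\kappa_j+O_P(N^{-1/2})$ and
$\overline H_2=O_P(N^{-1/2})$. The numerator of $R_j$ is thus
$N^{1/2}\kappa_j+O_P(1)$.

For the denominator we use
$\sum_l\widehat\gamma_j(l)^4\le\widehat\gamma_j(0)^2\sum_l\widehat\gamma_j(l)^2$ and
\[
\E\sum_l\widehat\gamma_j(l)^2=N^{-2}\sum_{l,k,k'}\E\big[Y_{j,k}Y_{j,k+l}Y_{j,k'}Y_{j,k'+l}\big].
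\]
Each of the three pairings contributes $O(1)$, by \eqref{eq:bessel}. The fourth
cumulants contribute $O(\kappa_j/N)$, because a shock affects a bounded number of
coefficients. The denominator is therefore $O_P(1)$.
\end{proof}

\subsection{Power of the test in the multiple-scale case}
\label{sec:multi}

When the terms of $\KK_n$ are of comparable size, the scales must be combined. Let
\[
T=\sum_{j=1}^Jn_j\kappa_j\,\widehat C_j/\sigma_j^4 .
\]
The weights are deterministic, and are computed from the alternative.

\begin{theorem}\label{th:multi}
Assume that $\Omega_n$ is bounded and $\KK_n\to\infty$. Then the test which rejects
when $|T-\KK_n|\le\KK_n^{7/8}$ is consistent.
\end{theorem}

\begin{proof}
The level is at most $C\KK_n^{-1/32}$ by Theorem~\ref{th:level}(ii). By
\eqref{eq:herm}, $T=T_0-T_1$, where
\[
T_0=\sum_j\kappa_j\sum_kH_4(Y_{j,k}),\qquad
T_1=3\sum_j\frac{\kappa_j}{n_j}\Big(\sum_kH_2(Y_{j,k})\Big)^2 .
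\]
We have $\E T_0=\KK_n$. Note that $\kappa_j\le(\KK_n/n_j)^{1/2}$ and that the $n_j$
are of geometric order. By Lemma~\ref{lem:var} and \eqref{eq:high},
$\E T_1\lesssim\sum_j\kappa_j\lesssim\KK_n^{1/2}$. It remains to prove that, whenever
$\Omega_n$ is bounded,
\begin{equation}\label{eq:T0}
\Var(T_0)^{1/2}\lesssim\KK_n^{1/2}+\KK_n^{3/4}.
\end{equation}

Each $Y_{j,k}$ is a first-order integral with respect to a Gaussian and compensated
Poisson random measure. We use the chaos decomposition of \citet{ito} for this
measure. If $Y=I_1(y)$ has all moments, the projection of $H_4(Y)$ on the fourth
chaos is $I_4(y^{\otimes4})$. Moreover
$\E[I_4(y^{\otimes4})I_4(y'^{\otimes4})]=24\,\mathrm{Cov}(Y,Y')^4$. Write accordingly
$H_4(Y_{j,k})=I_{j,k}+r_{j,k}$, where $I_{j,k}$ is this projection.

By \eqref{eq:bessel},
$\sum_{k,k'}\mathrm{Cov}(Y_{j,k},Y_{j',k'})^4\lesssim n_j\wedge n_{j'}$. Hence
\begin{equation}\label{eq:chaos}
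\Var\Big(\sum_j\kappa_j\sum_kI_{j,k}\Big)\lesssim
\sum_{j,j'}(n_jn_{j'})^{1/2}\kappa_j\kappa_{j'}\,2^{-|j-j'|/2}\lesssim\KK_n .
\end{equation}
By orthogonality, $\Var(r_{j,k})=\Var H_4(Y_{j,k})-24$. This is a linear combination,
with numerical coefficients, of $\kappa_j$, $\kappa_j^2$, $c_{6,j}$ and $c_{8,j}$. By
\eqref{eq:high} it is $\lesssim\kappa_j+1/n_j$. Lemma~\ref{lem:var} applies to the
$r_{j,k}$ at each scale. With Minkowski's inequality across scales, it gives
\[
\Var\Big(\sum_j\kappa_j\sum_kr_{j,k}\Big)^{1/2}\lesssim
\sum_j\kappa_j(n_j\kappa_j+1)^{1/2}\lesssim\KK_n^{3/4}+\KK_n^{1/2}.
\]
This proves \eqref{eq:T0}. Thus $\E|T-\KK_n|\lesssim\KK_n^{3/4}$, and the power tends
to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (ii) and the sufficiency in (i) are Theorem~\ref{th:lower}. The sufficiency in
(iii) is Theorem~\ref{th:multi}. The necessity in (iii) follows from (ii), applied
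along a subsequence.

Suppose finally that $\KK_n\to c>0$ along a subsequence. If $c=\infty$, the distance
between $Q_n$ and $P_n$ tends to $1$, by (iii). If $c<\infty$, then $T_0$ has mean
$\KK_n$ under $Q_n$ and mean $0$ under $P_n$. Its variance is bounded under $Q_n$ by
\eqref{eq:T0}. Under $P_n$ its variance equals the left-hand side of
\eqref{eq:chaos}, and is bounded too. By the Cauchy--Schwarz inequality, the total
variation distance cannot tend to $0$.
\end{proof}

\section{Some examples}
\label{sec:examples}

We write $a\ll b$ for $a/b\to0$.

\subsection{Permanent and transient shifts}

Let $m\to\infty$ with $m\le n$. Put $\ell=n/m$ and
\begin{equation}\label{eq:eps}
\eps=\delta^2\ell^{1-2d_0}.
\end{equation}
This is the signal-to-noise ratio of one break over the mean time $\ell$ between
shocks. \emph{Permanent shifts} correspond to a mass $1/\ell$ at $D=\infty$. This is
the random level shift model of \citet{diebold} and \citet{granger}, with Poisson
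arrivals. \emph{Transient shifts} correspond to geometric durations,
$\Lambda\{D\}=\ell^{-2}(1-1/\ell)^{D-1}$.

\begin{corollary}\label{cor:shifts}
Let $\eps_*=m^{-2(1-d_0)/3}$ for permanent shifts, and $\eps_*=m^{-1/4}$ for transient
shifts. Consistent tests exist if and only if $\eps\gg\eps_*$. If $\eps=O(\eps_*)$,
then $Q_n$ is contiguous to $P_n$. If $\eps\ll\eps_*$, their total variation distance
tends to $0$.
\end{corollary}

\begin{remark}
For $d_0=0$ the boundaries are $n\delta^2\asymp m^{1/3}$ and
$n\delta^2\asymp m^{3/4}$. Shifts of fixed size are thus always distinguishable from
Gaussian long memory. Small shifts can have a large effect and still be unidentifiable. At the
boundary, permanent shifts multiply the wavelet variance at the coarsest scale by a
factor of order $m^{4/3}$, yet no test attributes this consistently to breaks.
\end{remark}

\begin{proof}
Write $x=h/\ell$ and take $p=3$. For permanent shifts, let
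$x_*=\eps^{-1/(2-2d_0)}$. Then
\[
e_h(\infty)=\frac{\eps x}{x^{2d_0}+\eps x^2}
\asymp\frac1{x_*}\min\Big\{\Big(\frac x{x_*}\Big)^{1-2d_0},\frac{x_*}x\Big\},
\qquad n_j\kappa_j^2\asymp m\,x\,e_h(\infty)^4 .
\]
Hence $\KK_n\lesssim mx_*^{-3}$ and $\Omega_n\lesssim mx_*^{-6}$. The condition
$\eps\asymp\eps_*$ means $x_*\asymp m^{1/3}$, so Theorem~\ref{th:lower} gives the
negative statements. If $x_*\ll m^{1/3}$, choose $x\asymp x_*\vee1$. Then
$e_h(\infty)\asymp1/x$ is bounded and $n_j\kappa_j^2\asymp m/x^3\to\infty$.
Theorem~\ref{th:single} applies.

For transient shifts, $\int(D\wedge h)^r\rmd\Lambda\asymp(\ell\wedge h)^r/\ell$. Using
$v(h)\ge h^{2d_0}$ we find
\[
n_j\kappa_j^2\lesssim m\,\eps^4(x\wedge1)^8x^{-3-8d_0},\qquad
q(D)\lesssim\delta^2D^{1-2d_0}.
\]
Hence $\KK_n\lesssim m\eps^4$ and $\Omega_n\lesssim m\eps^6$. At $x\asymp1$, the
function $e_h$ is bounded and $n_j\kappa_j^2\asymp m(\eps\wedge1)^4$. We conclude in
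the same way.
\end{proof}

\subsection{Shocks with hyperbolic durations}

Take $d_0=0$, fix $d\in(0,1)$, and let
\[
\Lambda\{D\}=\lambda D^{2d-3},\qquad \delta^2=1/\lambda,\qquad \lambda=\lambda_n\ge1 .
\]
This is a Poisson version of the error duration model of \citet{parke}. The twin
does not depend on $\lambda$. By Lemma~\ref{lem:spec}, it is one fixed Gaussian process,
whose generalized spectral density is of order $|\omega|^{-2d}$.

\begin{corollary}\label{cor:parke}
Let
\[
\lambda_*=\begin{cases}
n^{1-2d}&\text{if }0<d<1/4,\\
(n\log n)^{1/2}&\text{if }d=1/4,\\
n^{1/2}&\text{if }1/4<d<1 .
\end{cases}
\]
If $\lambda\gg\lambda_*$, the total variation distance between $Q_n$ and $P_n$ tends
to $0$. If $\lambda\ll\lambda_*$, consistent tests exist.
\end{corollary}

\begin{remark}
For $d<1/2$, the condition $\lambda\gg n^{1-2d}$ is the fast growth condition under which
\citet{mrrs} obtain fractional Brownian motion as the limit of the partial sums, for
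shocks of constant size. For $d>1/4$ the information lies at the finest scales
instead of the coarsest. Many more shocks are then needed to pass for a Gaussian
process.
\end{remark}

\begin{proof}
Here $v(h)\asymp h^{2d}$, $\sup_De_h(D)\asymp h^{1-2d}/\lambda$ and
$\kappa_j\asymp h^{1-2d}/\lambda$. Therefore
\[
\KK_n\asymp n\lambda^{-2}\sum_hh^{1-4d}\asymp(\lambda_*/\lambda)^2 .
\]
If $d<1/2$, then $q(D)\lesssim(D\wedge n)^{1-2d}/\lambda$. Choosing $p$ with
$2p(1-2d)>2-2d$ gives $\Omega_n\lesssim(n^{1-2d}/\lambda)^{2p-1}$. If $d\ge1/2$, then
$q(D)\lesssim\log(2D)/\lambda$, and $\Omega_n\lesssim n\lambda^{-5}$ for $p=3$. The first claim
now follows from Theorem~\ref{th:lower}.

If $\lambda\ll n^{1/2}$, apply Theorem~\ref{th:single} with $h=2$. If $d<1/4$ and
$\lambda\ll n^{1-2d}$, apply it with $h\asymp\lambda^{1/(1-2d)}$. Up to extracting
subsequences, the only remaining case is $d=1/4$ with
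$n^{1/2}\lesssim\lambda\ll\lambda_*$. Then $\Omega_n$ is bounded and
Theorem~\ref{th:multi} applies.
\end{proof}

\subsection{Arbitrary configurations of breaks}

We finally drop all distributional assumptions on the breaks. Let $m\to\infty$ with
$m\ll n$. Let $\mathcal S$ be the set of deterministic sequences
$(\mu_t)_{1\le t\le n}$ with at most $m$ jumps, of which at least $m/100$ are
\emph{regular}. A jump is regular if its size is at least $\delta$ in absolute value,
and its distance to the other jumps and to both ends of the sample is at least
$n/(100m)$. Let $\eps$ be given by \eqref{eq:eps}.

\begin{theorem}\label{th:minimax}
Consistent tests of $\GG$ against $\{\mu+Z:\mu\in\mathcal S\}$ exist if and only if
$\eps\gg m^{-1/4}$. For $d_0=0$ this condition reads $n\delta^2\gg m^{3/4}$.
\end{theorem}

\begin{proof}
\textbf{Step 1}.
Suppose that $\eps=O(m^{-1/4})$ along a subsequence. Draw $\mu$ from the transient
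model, with $m/4$ in place of $m$. The number of starts and ends of shocks in the
sample has mean at most $m/2$ and variance $O(m)$.

A given shock has size at least $\delta$ with probability more than $0.31$.
Independently, its start is at distance at least $n/(100m)$ from all other starts and ends
with probability more than $0.98$, for large $n$. The mean number of regular jumps
thus exceeds $0.07m$. Adding one shock changes this number by a bounded amount, so
its variance is $O(m)$ by the Poisson Poincar\'e inequality \citep[Theorem~18.7]{last}.

Hence $\prob(\mu\in\mathcal S)\to1$. By the contiguity in
Corollary~\ref{cor:shifts}, no test is consistent.

\smallskip\noindent\textbf{Step 2}.
Suppose that $m\eps^4\to\infty$. Choose $A\to\infty$ so slowly that $Am\ll n$ and
$A^{-5}m\eps^4\to\infty$. Choose $j$ with $N:=n_j\asymp Am$. After dividing by the
standard deviation of the noise coefficients, we have $W_{j,k}=\theta_k+G_k$, with
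$\theta$ deterministic and $G_k$ standard normal.

At most $Cm$ of the $\theta_k$ are non-zero. For each regular jump there is a
coefficient whose support contains no other jump and has between $h/2$ and $h$ points
before this one. That coefficient satisfies $|\theta_k|\gtrsim\delta h^{1/2-d_0}$. Put
$t_r=N^{-1}\sum_k\theta_k^r$. Uniformly on $\mathcal S$,
\begin{equation}\label{eq:t4}
Nt_4^2\gtrsim A^{-5}m\eps^4\to\infty,\qquad t_2^2\lesssim t_4/A .
\end{equation}

We have $\E\overline H_r=t_r$ for $r=2,4$. By Lemma~\ref{lem:var} and
$\sum_k\theta_k^6\le(Nt_4)^{3/2}$,
\[
\Var(\overline H_4)\lesssim N^{-1}+N^{-1/2}t_4^{3/2}=o(t_4^2),\qquad
\E\overline H_2^{\,2}\lesssim t_2^2+N^{-1}=o(t_4).
\]
Hence $\widehat C_j=t_4(1+o_P(1))$.

\smallskip\noindent\textbf{Step 3}.
Let $\check a$ denote the reversal of a sequence $a$. Then $N\widehat\gamma_j$ is the
sum of $\theta*\check\theta$, $G*\check G$ and two cross terms. By the Young and
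H\"older inequalities,
\[
\|\theta*\check\theta\|_4^4\le\|\theta\|_{8/5}^8\lesssim m^3(Nt_4)^2 .
\]
The entries of $\theta*\check G$ are Gaussian with variance at most $CNt_2$. Thus
$\E\|\theta*\check G\|_4^4\lesssim N^3t_2^2$.

The entry of $G*\check G$ at lag $l$ is a Gaussian quadratic form with variance at
most $CN$. Its mean is at most $N|\rho(l)|$ in absolute value, where $\rho$ is the
autocorrelation of $G$ and $\sum_{|l|<N}\rho(l)^2\le C$. Thus
$\E\|G*\check G\|_4^4\lesssim N^4$. Altogether, by \eqref{eq:t4},
\[
\E\sum_l\widehat\gamma_j(l)^4\lesssim A^{-3}Nt_4^2+t_2^2/N+1=o(Nt_4^2).
\]
It follows that $R_j\to\infty$ in probability, uniformly on $\mathcal S$. By
Theorem~\ref{th:level}, the test $R_j>x_n$ is consistent when $x_n\to\infty$ slowly
enough.
\end{proof}

\end{document}
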